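\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\eff}{eff}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{ppt}{Proposition}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{notat}{Notation}

\begin{document}

\title[Efficiency of weighted shrinkage under a drifting spike]{Exact efficiency of non-linear shrinkage of weighted sample covariances under a drifting spike}
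\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Gaussian samples, in number proportional to the dimension, whose covariance is the identity plus one spike with a continuously drifting direction. We find the exact spike strength up to which no shrinkage of a weighted sample covariance, with any deterministic non-negative weights, asymptotically improves on the identity in Frobenius loss. We also find the threshold for arbitrary estimators when the law of the drift is rotation-invariant, and reach it with a spectral estimator that uses the model parameters. The two thresholds differ as soon as the direction moves. For Brownian drift, in the limit of a long history, the best weights need exactly $4/3$ times the necessary sampling rate, and they can be taken of the form $1/(1+A\cosh^2)$. For a long-memory drift, the factor is unbounded.
\end{abstract}

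\maketitle

\section*{Introduction}
Non-linear shrinkage estimates a large covariance matrix by keeping the sample eigenvectors and correcting the eigenvalues. The asymptotically optimal correction is due to Ledoit and P\'ech\'e \cite{LP}. It was extended to other noise models in \cite{Bun} and worked out for spiked covariances in \cite{DGJ}. A spike can be exploited only if it exceeds the threshold of \cite{BBP,Paul}, below which no sample eigenvector is correlated with it.

When the covariance changes over time, it is common to weight the samples before shrinking. Oriol \cite{Oriol} derived the shrinkage formulas and the eigenvector overlaps for weighted sample covariances, with explicit expressions for exponential weights. Non-stationarity motivates that work, but its theorems concern a constant covariance and given weights. Spikes in the same setting are studied in \cite{DY}. Optimal weights are known for heteroscedastic samples \cite{Hong} and for stacked data matrices \cite{Baharav}, provided that the signal directions are common to all samples. The authors of \cite{Baharav} note that they have no closed form when the directions are not aligned. For a drifting spike, a block method attains the minimax rate up to logarithmic factors \cite{Bienstock}, a precision at which the shape of the window does not appear.

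Sharp thresholds for signals that are correlated rather than equal have been obtained for dynamic networks \cite{Ghasemian,YLS} and for multi-view models. Yang, Sen and Lu \cite{YSL} treat a fixed number of spiked Wigner matrices. Li \cite{Li} and Du, Hu and Lepsveridze \cite{DHL} treat two spiked Wishart matrices. These works design optimal procedures, but do not determine what can be achieved by weighting.

This leaves open how far the estimators of \cite{Oriol} can be improved, first by choosing the weights and then by leaving their class. We answer both questions, at the level of the phase transition, for Gaussian samples with one drifting spike of strength $\theta$. Let $K(s,t)$ be the inner product of the spike directions at times $s$ and $t$, assumed continuous. Weighted shrinkage with deterministic non-negative weights can improve on the identity if and only if
\[
\theta\,\|K\|_{L^{4/3}\to L^4}>1 .
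\]
The lower bound requires no boundedness or regularity of the weights, and it lets an oracle choose the eigenvalues. If the law of the drift is rotation-invariant, some estimator improves on the identity if and only if
\[
\theta^2\,\|K(\cdot,\cdot)^2\|_{L^2\to L^2}>1 .
\]
The second criterion is the continuous-time covariance version of those in \cite{YSL,DHL}, and our estimator adapts their constructions. To our knowledge, the first criterion and the comparison of the two are new.

The comparison can be made exact. For Brownian drift it reduces to a sharp Gagliardo--Nirenberg inequality, and the efficiency of the best weights tends to $3/4$ as the history grows. For a drift in $r$ dimensions, the worst efficiency is $3/(r+2)$. For a long-memory drift, there are spikes that weighted shrinkage misses however long the history is, although a long history makes them estimable.

\section{Notation, definitions and hypotheses}

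\begin{notat}[The data]
We observe $N$ samples $y_1,\dots,y_N\in\R^n$. As in \cite{Oriol}, $y_1$ is the most recent one. Time runs into the past and is counted in units of $n$ samples. With $\ell=\lim N/n$, sample $j$ has age $t_j=\ell(j-1)/N$ in $J=[0,\ell]$. The concentration ratio is $c=1/\ell$. Integrals and $L^p$ norms are over $J$ unless stated otherwise.
\end{notat}

\begin{as}
We use the following hypotheses.
\begin{itemize}
\item[H1:] $y_j=Z_j+\sqrt\theta\,\xi_jv_j$, where $\theta>0$ is fixed and the $v_j$ are unit vectors. The $Z_j\sim\mathcal N(0,I_n)$, the $\xi_j\sim\mathcal N(0,1)$ and the family $(v_j)$ are mutually independent. Given $(v_j)$, sample $j$ has covariance $T_j=I+\theta v_jv_j^\top$.
\item[H2:] $N/n\to\ell\in(0,\infty)$ as $n\to\infty$.
\item[H3:] $\max_{j,l}|\ip{v_j}{v_l}-K(t_j,t_l)|\to0$ in probability, where $K$ is a continuous positive semi-definite kernel on $J$ with $K(t,t)=1$.
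\item[H4:] $(Uv_j)_j$ has the same law as $(v_j)_j$ for every orthogonal matrix $U$.
\end{itemize}
\end{as}

Hypothesis H4 says that there is no prior information on the directions. It is needed only for the lower bound on arbitrary estimators. Every kernel $K$ as in H3 occurs: take $n$ independent centered Gaussian processes with covariance $K$ as coordinates, and normalize.

\begin{ex}[Brownian drift]
Ornstein--Uhlenbeck coordinates give $K(s,t)=e^{-\nu|s-t|}$ with $\nu>0$. This is also the high-dimensional kernel of Brownian motion on the sphere. We call $\nu$ the drift rate.
\end{ex}

\begin{dft}[Weighted shrinkage estimators]
For $w\in[0,\infty)^N$, we set
\[
B(w)=\frac1n\sum_{j=1}^Nw_jy_jy_j^\top,\qquad \mathcal C(w)=\{h(B(w))\mid h:\R\to\R\}.
\]
A \emph{profile} is a continuous function $w:J\to(0,\infty)$, identified with the weights $w_j=w(t_j)$.
\end{dft}

This is the class of \cite{Oriol}, with one shrunk value per eigenspace. It does not depend on the normalization of the weights. The function $h$ may depend on the data and, in our lower bounds, on $T_1$.

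The limiting population spectrum is here a Dirac mass at $1$, so the asymptotic formula of \cite{Oriol} returns the identity. We therefore take the identity as the reference.

\begin{dft}[Gain]
For an estimator $\hat T$ of the present covariance $T_1$, we set
\[
\Gain(\hat T)=1-\frac{\|\hat T-T_1\|_F^2}{\|I-T_1\|_F^2}.
\]
A sequence of estimators is \emph{informative} if $\liminf_n\E[\Gain(\hat T)]>0$.
\end{dft}

Since $T_1^{-1}=I-(T_1-I)/(1+\theta)$, all our results transfer to the precision matrix.

\begin{dft}[$\kappa_W$ and $\kappa_*$]
Write $K(s,t)=\ip{\phi(s)}{\phi(t)}$, where $\phi$ is a continuous curve of unit vectors whose closed span is a real Hilbert space $\cH$. We set $F[f]=\int f(t)\phi(t)\phi(t)^\top dt$ and
\[
\kappa_W^2=\sup_{\|x\|=1}\int\ip{x}{\phi(t)}^4dt,\qquad
\kappa_*^2=\sup_{\|A\|_F=1}\int\ip{\phi(t)}{A\phi(t)}^2dt .
\]
\end{dft}

By duality, $\kappa_*^2$ is the top eigenvalue of the kernel $K(s,t)^2$ on $L^2$, and
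\begin{equation}\label{dual}
\kappa_W=\sup_{\|f\|_{4/3}=1}\iint f(s)K(s,t)f(t)\,ds\,dt .
\end{equation}
Without drift, both constants equal $1/\sqrt c$.

\section{Thresholds for weighted shrinkage and for arbitrary estimators}

\subsection{Weighted shrinkage}
Our main result locates the transition for all weighting schemes at once.

\begin{thm}[Threshold of weighted shrinkage]\label{thmW}
Assume H1--H3.
\begin{itemize}
\item[(i)] Suppose $\theta\kappa_W\le1$. For any deterministic sets $\mathcal W_n\subset[0,\infty)^N$ of cardinality polynomial in $n$,
\begin{equation}\label{nogain}
\E\Big[\max_{w\in\mathcal W_n}\ \max_{\hat T\in\mathcal C(w)}\Gain(\hat T)\Big]\longrightarrow0 .
\end{equation}
\item[(ii)] Suppose $\theta\kappa_W>1$. There is a profile $w$, depending on $\theta$ and $K$, such that $\mathcal C(w)$ contains an informative estimator computed from $B(w)$.
\end{itemize}
\end{thm}

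Part (i) is proved in Appendix \ref{apxW} and part (ii) in Appendix \ref{apxO}. In (i), an oracle who knows $T_1$ chooses the eigenvalues. It may also select the weights after seeing the data, for instance among all rolling windows and a polynomial grid of exponential schemes.

Controlling the top eigenvector would not suffice for (i), because uneven weights create gaps in the spectrum where outliers can appear. We show instead that a spectral window containing a fraction $\delta$ of the eigenvalues, in a smoothed sense, carries at most $O(\delta^{1/3})$ of the squared norm of $v_1$, wherever the window lies.

\subsection{Arbitrary estimators}
The non-zero eigenvalues of $B(w)$ are those of the Gram matrix $\frac1n\ip{y_j}{y_l}$ multiplied entrywise by $\sqrt{w_jw_l}$. This multiplier has rank one. The improvement comes from allowing a higher rank.

\begin{dft}[Tapered estimator]\label{taper}
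Let $L$ be a continuous positive semi-definite kernel on $J$, and let $\lambda_+,k,\varepsilon$ be positive constants. Let $(\lambda_i,s^{(i)})$ be the eigenvalues and orthonormal eigenvectors of the $N\times N$ matrix $\big(\frac1nL(t_j,t_l)\ip{y_j}{y_l}\big)$. We set $\hat T=I+\varepsilon Q$, where
\[
Q=\sum_{i:\lambda_i>\lambda_+}\frac1{n\lambda_i}\sum_{j,l}s^{(i)}_js^{(i)}_lL(t_j,t_l)\,y_jy_l^\top
\]
if at most $k$ eigenvalues exceed $\lambda_+$, and $Q=0$ otherwise.
\end{dft}

This estimator commutes with rotations of the data and requires one eigendecomposition. If $L(s,t)=\sqrt{w(s)w(t)}$, then $Q$ is a spectral projector of $B(w)$, so that $\hat T\in\mathcal C(w)$.

\begin{thm}[Optimal threshold]\label{thmS}
Assume H1--H3.
\begin{itemize}
\item[(i)] If $\theta\kappa_*\le1$ and H4 holds, then $\limsup_n\E[\Gain(\hat T)]\le0$ for every sequence of estimators.
\item[(ii)] If $\theta\kappa_*>1$, the tapered estimator is informative for suitable constants $\lambda_+,k,\varepsilon$ when $L$ is the kernel of the operator $\frac\theta{1+\theta}K(1+\theta K)^{-1}$ on $L^2$.
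\end{itemize}
\end{thm}

Part (i) is proved in Appendix \ref{apxI} and part (ii) in Appendix \ref{apxO}.

\section{Efficiency of weighted shrinkage}
Sampling the same trajectory $m$ times more often replaces $\ell$ by $m\ell$ and $K(s,t)$ by $K(s/m,t/m)$. This multiplies both $\kappa_W^2$ and $\kappa_*^2$ by $m$. Hence
\[
\eff(K)=\kappa_W^2/\kappa_*^2
\]
is the critical sampling rate of the best estimator divided by that of the best weighted shrinkage.

\begin{thm}[Range of the efficiency]\label{thmE}
Let $K$ be as in H3.
\begin{itemize}
\item[(i)] $\eff(K)\le1$, with equality if and only if $K\equiv1$.
\item[(ii)] If $K$ has rank $r$, then $\eff(K)\ge3/(r+2)$. This bound is attained for every $r$.
\item[(iii)] If $K(s,t)=(1+|s-t|)^{-1/2}$, then $\kappa_W<3$ for every $\ell$, whereas $\kappa_*^2\ge2\log(1+\ell)-2$.
\end{itemize}
\end{thm}

In (iii), a spike $\theta\le1/3$ escapes weighted shrinkage for every $\ell$, while the tapered estimator is informative once $\ell$ is large. For Brownian drift, the constants and the weights are explicit.

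\begin{thm}[Brownian drift]\label{thmB}
Let $K(s,t)=e^{-\nu|s-t|}$. As $\ell\to\infty$,
\[
\kappa_W^2\uparrow\frac3{4\nu},\qquad\kappa_*^2\uparrow\frac1\nu,\qquad\eff(K)\to\frac34 .
\]
Assume H1--H3 and $\nu<\frac34\theta^2$. For $\ell$ large enough, Theorem \ref{thmW}(ii) holds with
\[
w(t)=\frac1{1+A_\ell\cosh^2\big(\nu(t-\ell/2)\big)},
\]
for constants $A_\ell$ that tend to $\theta/\nu$.
\end{thm}

Both theorems are proved in Appendix \ref{apxE}. With a long history, informative estimation is thus possible for drift rates $\nu<\theta^2$, and weighted shrinkage covers exactly $\nu<\frac34\theta^2$. The profile comes from the $\cosh^{-2}$ potential, which solves Keller's extremal problem for Schr\"odinger operators \cite{Keller}. It is designed to reach the threshold, and we do not claim that it maximizes the gain above it.

\section{Threshold of a given profile and exponential weights}
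Let $w$ be a Lipschitz profile. The function $y\mapsto\|w/(y-w)\|_2$ decreases from $\infty$ to $0$ on $(\max w,\infty)$. Let $y_w$ be the point where it equals $1$, and set $f_w=w/(y_w-w)$.

\begin{ppt}[Threshold of a profile]\label{profile}
Assume H1--H3 and $K>0$. Let $w$ be a Lipschitz profile and $\theta_w=1/\|F[f_w]\|$. If $\theta\le\theta_w$, then \eqref{nogain} holds with $\mathcal W_n=\{w\}$. If $\theta>\theta_w$, then $\mathcal C(w)$ contains an informative estimator. For Brownian drift and non-increasing $w$, we have $\theta_w>1/\kappa_W$.
\end{ppt}

The proof is in Appendix \ref{apxE}. The exponential scheme of \cite{Oriol} is $w(t)=e^{-\alpha t/\ell}$, for which $y_w$ solves
\[
\frac y{y-1}-\frac y{y-e^{-\alpha}}+\log\frac{y-1}{y-e^{-\alpha}}=\alpha c .
\]
Under Brownian drift, no value of $\alpha$ attains the best threshold of weighted shrinkage.

\section{Conclusion}
For Gaussian samples with one drifting spike, we have determined the best threshold that a choice of weights can give to non-linear shrinkage, and its distance to the optimal threshold. The gap is present for every non-trivial drift. It is closed by weighting pairs of samples instead of single samples.

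Our results concern thresholds, and leave open the size of the optimal gain above them. The estimators use $\theta$ and $K$. Theorem \ref{thmW} covers data-driven weights only when they are selected from a family of polynomial size. We do not treat non-Gaussian noise or a number of drifting directions proportional to $n$.

\section{Appendix: A deterministic equivalent, uniform in the weights}
Except in Appendix \ref{apxI}, we treat $(v_j)$ as deterministic, with an ordinary limit in H3. This loses nothing. Every subsequence has a further one along which H3 holds almost surely. We condition on $(v_j)$, and use dominated convergence for the vanishing statements and Fatou's lemma for \eqref{overlap} below.

Transposition never includes complex conjugation, and $\im A=(A-A^*)/2i$. If $\im A\succeq\eta>0$, then $\|A^{-1}\|\le1/\eta$.

The next lemma follows the usual leave-one-out method \cite{BZ,LC}. We prove it because we need constants that do not depend on the weights. Let $x_1,\dots,x_N$ be independent centered Gaussian vectors in a real Hilbert space, with covariances $C_j$ of finite rank. Suppose $\|C_j\|\le C_0$, $\tr C_j\le C_0n$ and $N\le C_0n$. For $w_j\ge0$ and $\im z=\eta>0$, set
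\[
M=\frac1n\sum_jw_jx_jx_j^\top,\quad G=(z-M)^{-1},\quad q_j=\frac1nx_j^\top G_jx_j,\quad\beta_j=\frac{w_j}{1-w_jq_j},
\]
where $G_j$ is the resolvent without sample $j$. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
G-G_j=\frac{\beta_j}nG_jx_jx_j^\top G_j,\qquad w_jx_j^\top G=\beta_jx_j^\top G_j .
\end{equation}

\begin{lem}\label{DE}
Let $\bar q_j\in\C$ satisfy $|\bar q_j-\frac1n\E\tr C_jG|\le C_0/n$ and $\im\bar q_j\le-\delta<0$. Set
\[
b_j=\frac{w_j}{1-w_j\bar q_j},\qquad\bar G=\Big(z-\frac1n\sum_jb_jC_j\Big)^{-1}.
\]
The following hold for $p\ge2$, with $C$ depending only on $C_0,\eta,\delta,p$.
\begin{itemize}
\item[(a)] Let $\Omega$ be the event that, for all $j$, both $q_j$ and $\frac1n\tr C_jG$ are within $n^{-1/3}$ of $\bar q_j$. Then $\mathbb P(\Omega^c)\le Ce^{-n^{1/4}}$.
\item[(b)] For every deterministic unit vector $u$, $\|u^\top(G-\bar G)u\|_{L^p}\le Cn^{-1/3}$.
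\end{itemize}
\end{lem}

\begin{proof}
The operator $G-G_j$ has rank at most one and norm at most $2/\eta$. So removing or changing one sample changes $\frac1n\tr C_lG$ by $O(1/n)$, and the bounded differences inequality applies. Moreover, $C_j^{1/2}G_jC_j^{1/2}$ has norm $O(1)$ and Frobenius norm $O(\sqrt n)$, so the Hanson--Wright inequality applies to $q_j$. In both cases, a deviation of $n^{-1/3}/3$ has probability $O(e^{-n^{1/3}/C})$. This proves (a).

We have $|b_j|\le1/\delta$ and $\im b_j=|b_j|^2\im\bar q_j\le0$, hence $\|\bar G\|\le1/\eta$. On $\Omega$, for $n$ large,
\[
|\beta_j|\le2/\delta,\qquad|\beta_j-b_j|=|\beta_jb_j||q_j-\bar q_j|\le Cn^{-1/3}.
\]
By \eqref{SM} and (a), $\|u'^\top(G-G_j)u\|_{L^p}\le C/n$ for deterministic bounded $u,u'$. The martingale increments of $u^\top Gu$ are $(\E_j-\E_{j-1})u^\top(G-G_j)u$, where $\E_j$ conditions on $x_1,\dots,x_j$. Burkholder's inequality gives $\|u^\top(G-\E G)u\|_{L^p}\le Cn^{-1/2}$.

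For the mean, put $u'=\bar Gu$. The resolvent identity and \eqref{SM} give
\[
u^\top(G-\bar G)u=\frac1n\sum_j\big(\beta_j\,u'^\top x_jx_j^\top G_ju-b_j\,u'^\top C_jGu\big).
\]
On $\Omega$, replacing $\beta_j$ by $b_j$ and $G$ by $G_j$ on the right costs $O(n^{-1/3})$ in $L^1$. The resulting sum is centered and bounded in $L^2$, and the left side is bounded. So $\Omega^c$ contributes a negligible amount to both, and the mean is $O(n^{-1/3})$.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thmW}(i)}\label{apxW}

\subsection{One spectral window}
Fix $\delta\in(0,1)$. Let $\bar\mu$ be the expected empirical spectral distribution of $B=B(w)$, and let $E\ge0$ satisfy $\bar\mu(\{E\})<\delta$. Every $E>0$ qualifies, because $\det(E-B)$ is a non-zero polynomial in the data. By monotonicity, there is a unique $\eta=\eta(w,E)>0$ such that
\[
\int\frac{\eta^2}{(E-\lambda)^2+\eta^2}\,d\bar\mu(\lambda)=\delta .
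\]
We apply Lemma \ref{DE} with $x_j=y_j$, the weights $w_j/\eta$, the point $z=E/\eta+i$, and $\bar q_j=\bar g:=\frac1n\E\tr G$. This is allowed because $|\tr(T_j-I)G|\le\theta$ and $\im\bar g=-\delta$. By Jensen's inequality, $\delta\le|\bar g|\le\sqrt\delta$. We write
\[
\omega=z-\frac1n\sum_jb_j,\qquad\sigma^2=\frac1n\sum_j|b_j|^2,\qquad\bar G^{-1}=\omega-\frac\theta n\sum_jb_jv_jv_j^\top .
\]

\begin{lem}\label{window}
For fixed $\delta$ and large $n$, uniformly in $w$ and $E$, we have $E/\eta\le C_\delta$ and
\begin{equation}\label{ids}
\omega=1/\bar g+o(1),\qquad\|\bar G\|^{-1}\ge\im\omega=1+\delta\sigma^2=\delta|\omega|^2+o(1).
\end{equation}
If $\theta\kappa_W\le1$, then $\|\bar G\|\le(4\delta)^{1/3}+o(1)$.
\end{lem}

\begin{proof}
By \eqref{SM}, $\frac zn\tr G=1+\frac1n\sum_j\beta_jq_j$. Evaluate this at any outcome in $\Omega$. The right side is bounded and $|\frac1n\tr G|\ge\delta/2$, so $|z|\le C_\delta$. We may then replace $\frac1n\tr G$ and $q_j$ by $\bar g$, and $\beta_j$ by $b_j$. This gives $\omega\bar g=1+o(1)$. The rest of \eqref{ids} follows from $\im b_j=-\delta|b_j|^2$ and $\im(1/\bar g)=\delta/|\bar g|^2$.

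Let $\kappa_n^2=\max_{\|x\|=1}\frac1n\sum_j|v_j^\top x|^4$. This maximum is the same over real and complex $x$: split $|v_j^\top x|^2$ according to the real and imaginary parts of $x$, and use the triangle inequality in $\ell^2$. The discrete form of \eqref{dual}, H3 and the uniform continuity of $K$ give $\kappa_n\le\kappa_W+o(1)$. By H\"older's inequality with exponents $(2,4,4)$,
\[
\Big\|\frac1n\sum_jb_jv_jv_j^\top\Big\|\le\sigma\kappa_n .
\]
By \eqref{ids}, $|\omega|^2-\sigma^2=1/\delta+o(1)$. So, if $\theta\kappa_W\le1$,
\[
\|\bar G\|^{-1}\ge|\omega|-\sigma-o(1)\ge\frac1{2\delta|\omega|}-o(1).
\]
Here $|\omega|\le1/\delta+o(1)$. Multiplying the square of this bound by the bound in \eqref{ids} gives $\|\bar G\|^{-3}\ge1/(4\delta)-o(1)$.
\end{proof}

\subsection{Covering the spectrum}

\begin{lem}\label{cover}
Let $\mathcal W_n$ have polynomial cardinality, and let $m(\delta)=\limsup_n\sup_{w\in\mathcal W_n,E}\|\bar G\|$. The upper limit of the expectation in \eqref{nogain} is at most $4m(\delta)$.
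\end{lem}

\begin{proof}
Let $P_\lambda$ be the eigenprojectors of $B$. Projecting $T_1$ on $\mathcal C(w)$ gives
\begin{equation}\label{oracle}
\max_{\hat T\in\mathcal C(w)}\Gain(\hat T)=\sum_\lambda\frac{\ip{v_1}{P_\lambda v_1}^2}{\rank P_\lambda}\in[0,1].
\end{equation}
Fix an integer $D$. By Lemma \ref{DE}(b) with $p$ large, for each $(w,E)$, with probability $1-O(n^{-D-2})$,
\begin{equation}\label{mass}
\sum_{|\lambda-E|\le\eta}\ip{v_1}{P_\lambda v_1}\le2|\im v_1^\top Gv_1|\le2m(\delta)+o(1).
\end{equation}

We show that $O(n\log n)$ deterministic windows suffice. Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Almost surely, the rank $r$ of $B$ is the minimum of $n$ and the number of non-zero weights. Let $Y$ be the data matrix, and let $Y'$ consist of its $r$ columns of largest weight. By the min-max principle, for $k\le r$,
\[
w_{(k)}s_{\min}(Y')^2/n\le\lambda_k(B)\le w_{(k)}\|Y\|_F^2/n .
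\]
Since $T_j\succeq I$, a given column of $Y'$ is within distance $x$ of the span of the others with probability at most $x$. Also, $s_{\min}(Y')$ is at least $r^{-1/2}$ times the least of these distances. So, with probability $1-O(n^{-D})$, the positive eigenvalues lie in
\[
\bigcup_{k\le r}\big[n^{-2D-5}w_{(k)},\,n^2w_{(k)}\big].
\]
By Lemma \ref{window}, the window at $E$ contains $[E,(1+1/C_\delta)E]$. Hence $O(n\log n)$ windows cover this set. By \eqref{mass}, with probability $1-O(n^{-D})$, the positive eigenvalues contribute at most $\max_{\lambda>0}\ip{v_1}{P_\lambda v_1}\le2m(\delta)+o(1)$ to \eqref{oracle}.

If $n-r\ge\delta n$, the kernel contributes at most $1/(\delta n)$. Otherwise, \eqref{mass} applies at $E=0$. We conclude by a union bound over $\mathcal W_n$, with $D$ large.
\end{proof}

If $\theta\kappa_W\le1$, then $m(\delta)\le(4\delta)^{1/3}$. Letting $\delta\to0$ proves Theorem \ref{thmW}(i).

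\section{Appendix: Proof of Theorems \ref{thmW}(ii) and \ref{thmS}(ii)}\label{apxO}
Both statements follow from one criterion. Write $L(s,t)=\ip{\tau(s)}{\tau(t)}$, where $\tau$ is a continuous curve in a real Hilbert space $\cE$, and suppose that $\tau$ does not vanish. For continuous $b$, set $S[b]=\int b(t)\tau(t)\tau(t)^\top dt$. When $b>0$ and $\|S[b]\|<1$, set
\[
\Psi[b](t)=\ip{\tau(t)}{(1-S[b])^{-1}\tau(t)}+\frac1{b(t)} .
\]
Operators on $\cE$ act on the first factor of tensor products.

\begin{lem}[Outlier criterion]\label{crit}
Assume H1--H3 and the following.
\begin{itemize}
\item[(A)] There is a continuous $a>0$ with $\|S[a]\|<1$ and $\Psi[a]<1$ on $J$.
\item[(B)] For every continuous $b$ with $0<b<a$ and $\Psi[b]\equiv1$, there are $X\in\cE\otimes\cH$ and a unit vector $e\in\cE$ such that $\ip X{e\otimes\phi(0)}\ne0$ and
\begin{equation}\label{null}
(1-S[b])X=\theta\int b(t)\ip{\tau(t)\otimes\phi(t)}X\,\tau(t)\otimes\phi(t)\,dt .
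\end{equation}
\end{itemize}
Then the tapered estimator is informative for suitable $\lambda_+,k,\varepsilon$.
\end{lem}

\subsection{Proof of the criterion}
Put $\tau_j=\tau(t_j)$, $x_j=\tau_j\otimes y_j$ and $M=\frac1n\sum_jx_jx_j^\top$. The matrix of Definition \ref{taper} is the Gram matrix of the $x_j/\sqrt n$. When $\Pi=\mathbf 1_{(\lambda_+,\infty)}(M)$ has rank at most $k$, the matrix $Q$ is its partial trace over $\cE$.

\subsubsection{The number of outliers is bounded}
Let $\Gamma=(1-S[a])^{-1}$ and $\gamma=\max\Psi[a]<1$. Consider the noise operator $\mathcal Z:s\in\R^N\mapsto n^{-1/2}\sum_js_j\tau_j\otimes Z_j$. We claim that
\begin{equation}\label{edge}
\|\mathcal Z\|\le\sqrt\gamma+o(1)\quad\text{in probability.}
\end{equation}
This is a bound of Lehner's type \cite{Lehner}, which we obtain by Gaussian comparison, as in \cite{DHL}.

With $Z=(Z_1,\dots,Z_N)$, we have $\|\mathcal Z\|\le n^{-1/2}\|Z\|\max_j\|\tau_j\|$. So $\|\mathcal Z\|$ concentrates around its mean. The same bound lets us approximate $\tau$ and $a$ uniformly by step functions, which changes $\gamma$ arbitrarily little. We may thus assume that they take values $\tau^i,a_i$ on $r$ intervals of length $p=\ell/r$.

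Let $Z^i$ and $s_i$ be the corresponding blocks of $Z$ and $s$. For $U\in\cE\otimes\R^n$, let $U_i\in\R^n$ be its contraction with $\tau^i$. Then $\sqrt n\|\mathcal Z\|=\max\sum_iU_i^\top Z^is_i$ over unit $U$ and $s$. With independent standard Gaussian scalars $\zeta_i$ and vectors $h_i,g_i$, define
\[
\mathcal X=\sum_i\big(U_i^\top Z^is_i+\zeta_i\|U_i\|\|s_i\|\big),\qquad
\mathcal Y=\sum_i\big(\|s_i\|\ip{h_i}{U_i}+\|U_i\|\ip{g_i}{s_i}\big).
\]
The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
\[
\sum_i\big(\|U_i\|\|U_i'\|-\ip{U_i}{U_i'}\big)\big(\|s_i\|\|s_i'\|-\ip{s_i}{s_i'}\big)\ge0,
\]
and it vanishes on the diagonal. The inequalities of Jensen and Slepian give $\sqrt n\,\E\|\mathcal Z\|\le\E\max\mathcal Y$.

Let $\rho_n$ be the maximum of the operator norm of $(h_1,\dots,h_r)$ and of the $\|g_i\|/\sqrt p$. Then $\E\rho_n=(1+o(1))\sqrt n$. By the Cauchy--Schwarz inequality,
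\[
\frac{\mathcal Y}{\rho_n}\le\|\Gamma^{-1/2}U\|\Big(\sum_i\ip{\tau^i}{\Gamma\tau^i}\|s_i\|^2\Big)^{1/2}+\Big(\sum_ipa_i\|U_i\|^2\Big)^{1/2}\Big(\sum_i\frac{\|s_i\|^2}{a_i}\Big)^{1/2}.
\]
Since $\|\Gamma^{-1/2}U\|^2+\sum_ipa_i\|U_i\|^2=1$, the right side is at most $\sqrt\gamma$. This proves \eqref{edge}.

The signal operator $s\mapsto\sqrt{\theta/n}\sum_js_j\xi_j\tau_j\otimes v_j$ has squared Frobenius norm tending to $\theta\int\|\tau\|^2$. Its $(k+1)$-th singular value is therefore $O(k^{-1/2})$. Fix $\lambda_+\in(\gamma,1)$. By Weyl's inequality, there is a constant $k$ such that $\rank\Pi\le k$ with probability tending to one.

\subsubsection{The limiting equation}
Define the measures
\[
\mu_{n,t}(\cdot)=\frac1n\E\tr\big[(\tau(t)\tau(t)^\top\otimes I)\mathbf 1_{\cdot}(M)\big].
\]
They have mass $\|\tau(t)\|^2$, are equicontinuous in $t$ for the total variation distance, and give vanishing mass to $(\lambda_+,\infty)$. So any subsequence has a further one along which $\mu_{n,t}$ converges weakly, for every $t$, to a measure $\mu_t$ on $[0,\lambda_+]$. We work along it, and set
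\[
q(t,z)=\int\frac{d\mu_t(\lambda)}{z-\lambda},\qquad b(t,z)=\frac1{1-q(t,z)} .
\]
For $\im z>0$, the transforms of $\mu_{n,t}$ converge to $q(t,z)$ uniformly in $t$, and $\max_t\im q(t,z)<0$. Take the transform of $\mu_{n,t_j}$ as $\bar q_j$ in Lemma \ref{DE}, with $w_j=1$ and $C_j=\tau_j\tau_j^\top\otimes T_j$. Then $b_j=b(t_j,z)+o(1)$ uniformly, and
\begin{equation}\label{Gbar}
\bar G^{-1}=(z-S_n)\otimes I-\frac\theta n\sum_jb_j(\tau_j\otimes v_j)(\tau_j\otimes v_j)^\top,\qquad S_n=\frac1n\sum_jb_j\tau_j\tau_j^\top .
\end{equation}
The term carrying the factor $\theta$ has bounded trace norm. Averaging Lemma \ref{DE}(b) over $u=\tau(t)\otimes e_i$, with $(e_i)$ the canonical basis of $\R^n$, we get
\begin{equation}\label{dyson}
q(t,z)=\tau(t)^\top\big(z-S[b(\cdot,z)]\big)^{-1}\tau(t).
\end{equation}

We claim that $q(t,1)+1/a(t)<1$ for all $t$. Suppose not. Since $a>1$ and $q(t,x)\to0$ as $x\to\infty$, there is a real $x\ge1$ with $\max_t(q(t,x)+1/a(t))=1$. Then $0<b(\cdot,x)\le a$, so $x-S[b(\cdot,x)]\succeq\Gamma^{-1}$. Letting $z\to x$ in \eqref{dyson} gives $q(t,x)\le\ip{\tau(t)}{\Gamma\tau(t)}$, which contradicts (A).

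Thus $b:=b(\cdot,1)$ satisfies $0<b<a$, and letting $z\to1$ in \eqref{dyson} gives $\Psi[b]\equiv1$. Since $\lambda_+<1$, we also have $\max_t|b(t,1+i\eta)-b(t)|\le C\eta$ for small $\eta$.

\subsubsection{The overlap}
Take $X$ and $e$ from (B). By \eqref{null}, $X=\int\chi(t)\otimes\phi(t)\,dt$, where
\[
\chi(t)=\theta b(t)\ip{\tau(t)\otimes\phi(t)}X(1-S[b])^{-1}\tau(t).
\]
Set $X_n=\frac1n\sum_j\chi(t_j)\otimes v_j$, $u=e\otimes v_1$ and $z=1+i\eta$. By \eqref{Gbar}, $\bar G^{-1}X_n=\frac1n\sum_j\chi_j'\otimes v_j$, with
\[
\chi_j'=(z-S_n)\chi(t_j)-\theta b_j\ip{\tau_j\otimes v_j}{X_n}\tau_j .
\]
By H3 and the definition of $\chi$, we have $\max_j\|\chi_j'\|\le C\eta+o(1)$, with $C$ independent of $\eta$. As $\bar G$ is complex symmetric,
\[
|\ip{X_n}u|=|(\bar G^{-1}X_n)^\top\bar Gu|\le(C\eta+o(1))\|\bar Gu\| .
\]
The left side tends to $|\ip X{e\otimes\phi(0)}|>0$. Moreover, $-\im u^\top\bar Gu\ge\eta\|\bar Gu\|^2$. By Lemma \ref{DE}(b), there is $m_0>0$, independent of small $\eta$, such that
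\[
\liminf_n\E\Big[u^\top\frac{\eta^2}{(1-M)^2+\eta^2}\,u\Big]=\liminf_n\big(-\eta\im u^\top\bar Gu\big)\ge m_0 .
\]
The spectrum in $[0,\lambda_+]$ contributes at most $\eta^2/(1-\lambda_+)^2$. Letting $\eta\to0$ gives $\liminf_n\E\ip u{\Pi u}\ge m_0$. When $\rank\Pi\le k$, we have $\ip{v_1}{Qv_1}\ge\ip u{\Pi u}$. The initial subsequence was arbitrary, so
\begin{equation}\label{overlap}
\liminf_n\E\ip{v_1}{Qv_1}>0 .
\end{equation}
Finally, $\|Q\|_F\le\tr Q\le k$, hence $\theta^2\Gain(I+\varepsilon Q)\ge2\varepsilon\theta\ip{v_1}{Qv_1}-\varepsilon^2k^2$. Any small enough $\varepsilon$ completes the proof of Lemma \ref{crit}.

\subsection{Case of scalar weights}

\begin{lem}\label{scalar}
Let $f>0$ be continuous with $\|f\|_2<1$. Suppose that $\theta F[f]x=x$ for some $x$ with $\ip x{\phi(0)}\ne0$. Then $\mathcal C(w)$ contains an informative estimator for $w=f/(1+f)$.
\end{lem}

\begin{proof}
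Take $\cE=\R$ and $\tau=\sqrt{w/\rho}$, where $\rho=1+\int f$. The function
\[
\zeta(g)=\frac1g+\int\frac w{1-wg}
\]
is convex on $(0,1/\max w)$, with $\zeta(1)=\rho$ and $\zeta'(1)=\|f\|_2^2-1<0$. Choose $g_1>1$ with $\zeta'(g_1)<0$, and set $a=1/(1-wg_1)$. Then $\rho-\int aw>1/g_1$, which gives (A).

If $0<b<a$ and $\Psi[b]\equiv1$, then $b=1/(1-wg)$ with $g=1/(\rho-\int bw)\in(0,g_1)$. Thus $\zeta(g)=\rho$, which forces $g=1$ and $bw=f$. Equation \eqref{null} becomes $X=\theta F[f]X$, so (B) holds with $X=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmW}(ii)]
By compactness, the supremum defining $\kappa_W$ is attained at some $x_0$. Let $f_0=\ip{x_0}\phi^2$. Then $\|f_0\|_2=\kappa_W$ and, by the Cauchy--Schwarz inequality, $\|F[f_0]\|=\kappa_W^2$. By the equality case, every unit top eigenvector $x$ satisfies $\ip x\phi^2=f_0$. The top eigenvalue is therefore simple, as otherwise we could choose $x\perp\phi(t)$ for any given $t$.

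Since $\theta\kappa_W>1$, there is an open ball $\mathcal U\subset C(J)$ of positive functions close to $f_0$ on which the top eigenvalue $\lambda_f$ of $F[f]$ is simple and $\theta\lambda_f>\|f\|_2$. The unit eigenvector $x_f$ can be chosen analytic in $f$. So is the reduced resolvent $R_f$, equal to $(\lambda_f-F[f])^{-1}$ on $x_f^\perp$ and to zero on $x_f$.

We show that the closed set $J_0=\{t\mid\ip{x_f}{\phi(t)}=0\text{ for all }f\in\mathcal U\}$ is empty. It is not all of $J$. If it is not empty, it contains a point $t$ that is a limit of points $s\notin J_0$. Differentiating $\ip{x_f}{\phi(t)}=0$ with respect to $f$ gives
\[
\ip{\phi(t)}{R_f\phi(s)}\ip{\phi(s)}{x_f}=0\qquad(s\in J,\ f\in\mathcal U).
\]
For $s\notin J_0$, the first factor vanishes on $\mathcal U$ by analyticity. Letting $s\to t$ gives $\ip{\phi(t)}{R_f\phi(t)}=0$. This is impossible, since $\phi(t)\perp x_f$ and $R_f$ is positive definite on $x_f^\perp$.

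So some $f\in\mathcal U$ has $\ip{x_f}{\phi(0)}\ne0$. We apply Lemma \ref{scalar} to $f/(\theta\lambda_f)$.
\end{proof}

\subsection{Case of the optimal taper}\label{perron}
If $\psi$ is a top eigenfunction of the non-negative kernel $K(s,t)^2$, so is $|\psi|$, and both are continuous. The kernel is positive near the diagonal, so the zero set of $|\psi|$ is open as well as closed, hence empty. The top eigenvalue $\kappa_*^2$ is therefore simple, with an eigenfunction $\psi>0$.

\begin{proof}[Proof of Theorem \ref{thmS}(ii)]
Let $\cE=\cH$, $V=(1+\theta F[1])^{-1/2}$ and $\tau=\sqrt{\theta/(1+\theta)}\,V\phi$. This gives the stated kernel $L$. For a function $b$, put $\beta=\theta b/(1+\theta)$. If $0<\beta<\theta$, then with $D=(1+F[\theta-\beta])^{-1}$,
\[
1-S[b]=VD^{-1}V,\qquad\Psi[b]=\frac\theta{1+\theta}\Big(\ip\phi{D\phi}+\frac1\beta\Big).
\]
For $\beta=\theta-s\psi$, the bracket equals
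\[
1+\frac1\theta-s\Big(\kappa_*^2-\frac1{\theta^2}\Big)\psi+O(s^2)
\]
uniformly on $J$. Since $\theta\kappa_*>1$, a small $s>0$ gives a function $a$ satisfying (A).

Now let $0<b<a$ and $\Psi[b]\equiv1$. Then $\ip\phi{(1-D)\phi}=1/\beta-1/\theta>0$ on $J$. We identify $\cE\otimes\cH$ with the Hilbert--Schmidt operators and take $X=V^{-1}(1-D)$, the analogue of the outlier vector of \cite{YSL}. The left side of \eqref{null} is $V(D^{-1}-1)=VF[\theta-\beta]$. The right side is $VF[\theta\beta(1/\beta-1/\theta)]$, which is the same operator. Also $X\phi(0)\ne0$, so (B) holds.
\end{proof}

\section{Appendix: Proof of Theorem \ref{thmS}(i)}\label{apxI}
We use a conditional second moment argument, in the spirit of \cite{PWBM}. Let $x=(v_j,\xi_j)_j$ be the hidden variables, and let $x'$ be drawn from their posterior law given the data $Y$. The best estimator is $\E[T_1\mid Y]$, and its expected gain is $\E\ip{v_1}{v_1'}^2$. It suffices to show that $\mathbb P(|\ip{v_1}{v_1'}|>\varepsilon)\to0$ for each $\varepsilon\in(0,1)$.

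\subsection{Reduction to independent copies}
Cut $J$ into $r$ intervals of length $p=\ell/r$, with left endpoints $s_i$. The integer $r$ will be fixed later. Let $I_i$ be the corresponding sets of indices, $j_i=\min I_i$, and $\xi^i=(\xi_j)_{j\in I_i}$.

Call $x$ typical if the error in H3 is at most $\varepsilon_n$ and $|\|\xi^i\|^2-pn|\le\varepsilon_nn$ for all $i$. We choose $\varepsilon_n\to0$ so that $x$ is typical with probability tending to one. Let $\mathcal A$ be the set of pairs of typical points with $|\ip{v_1}{v_1'}|>\varepsilon$.

Let $\Lambda_x$ be the likelihood ratio of $Y$ given $x$ against pure noise, and let $\E_0$ be the expectation under pure noise. Let $\tilde\E$ integrate $x$ and $x'$ independently under the prior. Put $\Lambda=\tilde\E\Lambda_x$ and $\Lambda_{\mathcal A}=\tilde\E[\mathbf 1_{\mathcal A}\Lambda_x\Lambda_{x'}]\le\Lambda^2$. Then
\begin{equation}\label{second}
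\mathbb P((x,x')\in\mathcal A)^2=\big(\E_0[\Lambda_{\mathcal A}/\Lambda]\big)^2\le\E_0\Lambda_{\mathcal A}=\tilde\E\Big[\mathbf 1_{\mathcal A}\exp\Big(\theta\sum_j\xi_j\xi_j'\ip{v_j}{v_j'}\Big)\Big].
\end{equation}
Let $m_i=\ip{v_{j_i}}{v'_{j_i}}$, and let $\Delta$ be the modulus of continuity of $\phi$. For typical pairs, the exponent is at most
\[
\theta\sum_im_i\ip{\xi^i}{\xi'^i}+2\theta\ell\Delta(p)n+o(n).
\]

\subsection{Integration over the amplitudes}
The directions of the $\xi^i$ are uniform and play no role in $\mathcal A$. The inner product of two independent uniform unit vectors of $\R^d$ has density proportional to $(1-u^2)^{(d-3)/2}$. By Laplace's method, uniformly in $m\in[-1,1]^r$, the average of $\exp(\theta\sum_im_i\ip{\xi^i}{\xi'^i})$ over these directions is at most
\[
\exp\Big(np\sum_iH(\theta m_i)+o(n)\Big),\qquad H(s)=\max_{|u|<1}\Big(su+\frac12\log(1-u^2)\Big).
\]
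The function $s^2/2-H(s)$ is continuous, non-negative, and positive for $s\ne0$. On $\mathcal A$, we have $|m_i|>\varepsilon/2$ whenever $s_i\le t_\varepsilon$, for some $t_\varepsilon\in(0,\ell)$ independent of $r$. Moreover, $p\|m\|^2\le\ell$. So there are $\gamma>0$ and $\theta'\in(0,\theta)$, both independent of $r$, such that on $\mathcal A$
\[
p\sum_iH(\theta m_i)\le\frac{\theta^2p}2\|m\|^2-3\gamma\le\frac{\theta'^2p}2\|m\|^2-2\gamma .
\]
Let $\lambda_r$ be the norm of the matrix $(K(s_i,s_l)^2)_{i,l\le r}$. As $r\to\infty$, $p\lambda_r\to\kappa_*^2\le\theta^{-2}$. We fix $r$ such that $2\theta\ell\Delta(p)\le\gamma$ and $\theta'^2p\lambda_r<1$. Then \eqref{second} is at most
\begin{equation}\label{last}
e^{-\gamma n+o(n)}\,\tilde\E\big[\mathbf 1_{\{x,x'\text{ typical}\}}\exp(n\theta'^2p\|m\|^2/2)\big].
\end{equation}

\subsection{Integration over the rotation}
Let $U$ be a Haar orthogonal matrix. For $A$ of rank at most $r$, we claim that
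\begin{equation}\label{haar}
\E e^{\tr(A^\top U)}\le e^{\|A\|_F^2/(2d_n^2)},
\end{equation}
where $d_n$ does not depend on $A$ and $d_n^2/n\to1$. By invariance, we may assume that $A$ is $n\times r$ and replace $U$ by its first $r$ columns $U_r$. A standard Gaussian $n\times r$ matrix factors as $\mathcal G=U_r(\mathcal G^\top\mathcal G)^{1/2}$, with independent factors. We have $\E(\mathcal G^\top\mathcal G)^{1/2}=d_nI_r$ with $d_n^2/n\to1$. So $U_r=\E[\mathcal G\mid U_r]/d_n$, and \eqref{haar} follows from Jensen's inequality.

By H4, we may replace $(v_j')$ by $(Uv_j')$ in \eqref{last}, which preserves typicality. For $g\in\R^r$, we then have $\ip gm=\tr(A^\top U)$, with $A=\sum_ig_iv_{j_i}(v_{j_i}')^\top$. For typical pairs, $\|A\|_F^2\le(\lambda_r+o(1))\|g\|^2$. Taking $g$ standard Gaussian gives
\[
\E_U\,e^{n\theta'^2p\|m\|^2/2}=\E_g\E_U\,e^{\theta'\sqrt{np}\,\ip gm}\le\E_g\,e^{(\theta'^2p\lambda_r+o(1))\|g\|^2/2}=O(1).
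\]
Hence \eqref{last} tends to zero. Since $x$ and $x'$ both have the prior as their marginal law, they are typical with probability tending to one. This completes the proof.

\section{Appendix: Proof of the efficiency formulas}\label{apxE}

\subsection{Proof of Theorem \ref{thmE}}
(i) Taking $A=xx^\top$ gives $\kappa_W\le\kappa_*$. By Section \ref{perron}, the only maximizers in the definition of $\kappa_*$ are $\pm A_*$, where $A_*$ is a positive multiple of $F[\psi]$. This operator has rank $\dim\cH$. As the supremum defining $\kappa_W$ is attained, equality holds if and only if $\dim\cH=1$. By continuity, this means $K\equiv1$.

(ii) We use Gaussian rounding, a standard way to compare a $2\to4$ norm with its relaxations (see \cite{Barak} for these relaxations). For $x\sim\mathcal N(0,A_*)$,
\[
3\kappa_*^2=\E\int\ip x\phi^4\le\kappa_W^2\,\E\|x\|^4=\kappa_W^2\big((\tr A_*)^2+2\big)\le(r+2)\kappa_W^2 .
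\]
For sharpness when $r\ge2$, let $\phi$ send the uniform law on $J$ to the uniform law on the sphere of $\R^r$. Such a continuous curve is obtained by composing Hilbert's measure-preserving curve onto $[0,1]^{r-1}$ with the quantile functions of the spherical coordinates. Then $\kappa_W^2=3\ell/(r(r+2))$, while $A=I/\sqrt r$ gives $\kappa_*^2\ge\ell/r$.

(iii) The kernel is positive semi-definite by P\'olya's criterion. The sharp Hardy--Littlewood--Sobolev inequality \cite{Lieb} states that
\[
\iint_{\R^2}\frac{|f(s)f(t)|}{|s-t|^{1/2}}\,ds\,dt\le\frac{\Gamma(1/4)}{\Gamma(3/4)}\,\|f\|_{L^{4/3}(\R)}^2,
\]
where $\Gamma$ is Euler's function. The constant is less than $3$, so $\kappa_W<3$ by \eqref{dual}. Testing the kernel $K(s,t)^2$ on a constant function gives $\kappa_*^2\ge\frac2\ell\big((1+\ell)\log(1+\ell)-\ell\big)$.

\subsection{Proof of Theorem \ref{thmB}}
Both constants are non-decreasing in $\ell$. The limit of $\kappa_*^2$ is the norm of the convolution by $e^{-2\nu|t|}$ on $L^2(\R)$, which is $1/\nu$.

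In the rest of this proof, norms and integrals of $u$ are over $\R$. We realize $\phi(t)$ in $L^2(\R)$ as the function $s\mapsto\sqrt{2\nu}\,e^{-\nu(t-s)}\mathbf 1_{s<t}$. Then $u(t)=\ip x{\phi(t)}$ solves $u'+\nu u=\sqrt{2\nu}\,x$. So unit vectors $x$ correspond exactly to the functions $u\in H^1(\R)$ with
\begin{equation}\label{constraint}
\|u'\|_2^2+\nu^2\|u\|_2^2=2\nu .
\end{equation}
We recall the inequality of Sz.-Nagy \cite{Nagy} and its classical proof. With $U(t)=\int_{-\infty}^tu^2-\frac12\|u\|_2^2$,
\[
\int u^4=-2\int uu'U\le2\|u'\|_2\Big(\int U^2U'\Big)^{1/2}=\frac1{\sqrt3}\|u'\|_2\|u\|_2^3 .
\]
Under \eqref{constraint}, the right side is largest when $\|u'\|_2^2=\nu/2$, and it then equals $3/(4\nu)$. The function
\[
u_\ell(t)=\frac{\sqrt3}{2\cosh(\nu(t-\ell/2))}
\]
satisfies \eqref{constraint} and $\int u_\ell^4=3/(4\nu)$. The part of this integral outside $J$ vanishes as $\ell\to\infty$. Hence $\kappa_W^2\uparrow3/(4\nu)$.

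Let $f_\ell(t)=\cosh^{-2}(\nu(t-\ell/2))$, so that $\int_Jf_\ell^2\uparrow4/(3\nu)$. The Cauchy--Schwarz inequality gives $\|F[f_\ell]\|\le1/\nu$, and testing on $u_\ell$ gives $\|F[f_\ell]\|\to1/\nu$. Set $A_\ell=\theta\|F[f_\ell]\|$ and $f=f_\ell/A_\ell$. Then $\theta\|F[f]\|=1$ and $\int_Jf^2\to4\nu/(3\theta^2)<1$.

If $x$ is a top eigenvector of $F[f]$, then $\sqrt f\ip x\phi$ is a top eigenfunction of the positive kernel $\sqrt{f(s)}K(s,t)\sqrt{f(t)}$. It therefore does not vanish on $J$. Lemma \ref{scalar} applies, and $f/(1+f)$ is the stated profile.

\subsection{Proof of Proposition \ref{profile}}
If $\theta>\theta_w$, choose $y>y_w$ such that $f=w/(y-w)$ satisfies $\theta\|F[f]\|=1$. Then $\|f\|_2<1$ and $f/(1+f)=w/y$. Since $K>0$, Lemma \ref{scalar} applies as in the previous proof.

Let $\theta\le\theta_w$. By Lemma \ref{cover}, it suffices to show that $m(\delta)\to0$ as $\delta\to0$. Suppose not. Then there are $\varepsilon>0$ and a sequence of windows with $\delta\to0$ and $\|\bar G\|\ge\varepsilon$. We let $n$ grow fast enough along this sequence for the errors in \eqref{ids} to vanish. Put $y'=\eta/\bar g$ and $f_j=b_j\bar g=w_j/(y'-w_j)$. By \eqref{ids}, $\im\omega\le1/\varepsilon$, and so
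\[
\frac{|\im y'|}{|y'|}\le\sqrt\delta\,\big(1/\varepsilon+o(1)\big)\to0,\qquad\frac1n\sum_j|f_j|^2=1-\frac1{\im\omega}+o(1)\le1-\varepsilon+o(1).
\]
Along a subsequence, $y'\to y\in\R\cup\{\infty\}$. By Fatou's lemma, $f=w/(y-w)$ satisfies $\|f\|_2^2\le1-\varepsilon$. As $w$ is positive and Lipschitz, $y$ lies outside $[\min w,\max w]$. Hence $f_j=f(t_j)+o(1)$ uniformly.

There are two cases. Either $f\le0$, or $y>y_w$ and $\theta\|F[f]\|<1$. In the second case, H3 gives $\|\frac1n\sum_jf(t_j)v_jv_j^\top\|\to\|F[f]\|$. In both cases, the matrix
\[
\bar g\,\bar G^{-1}=1-\frac\theta n\sum_jf(t_j)v_jv_j^\top+o(1)
\]
has a bounded inverse. So $\|\bar G\|=O(|\bar g|)=O(\sqrt\delta)$, a contradiction.

Finally, consider Brownian drift. Let $x$ be a unit top eigenvector of $F[f_w]$, with $u=\ip x\phi>0$. Then $1/\theta_w=\int f_wu^2\le\kappa_W$, and equality forces $f_w$ to be proportional to $u^2$. The equation
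\[
u(t)=\theta_w\int e^{-\nu|t-s|}f_w(s)u(s)\,ds
\]
gives $u'(0)=\nu u(0)>0$. If $w$ is non-increasing, so is $f_w$, and equality is impossible.

\end{document}
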